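# On the Boundedness of the On-Line Iterative Inversion Algorithms for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The on-line iterative inversion algorithm and its first-order approximation, the rule with the Cardoso–Laheld normalized step size, keep the separating matrix invertible. We ask whether they keep it bounded. We consider a constant step size and real, noiseless, instantaneous mixtures of i.i.d. sources. Each source has a bounded density that is bounded below near the origin, and possibly an atom at zero. If the first function is linear and the second is a common nondecreasing function of polynomial growth, the separating matrix and its inverse are bounded in probability for every step size. The natural gradient form behaves differently. Take the exact algorithm, or the normalized one with sources that can be silent simultaneously. For every step size, its iterates almost surely leave every compact set of invertible matrices in two cases: two sources with the tanh nonlinearity, and any number of sources when one nonlinearity grows like a higher power than the others. With tanh on every channel, all moments grow exponentially for any number of sources. For two sources without atoms and a common power-like nonlinearity, we find the threshold between divergence and bounded moments.

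*Index Terms*—Blind source separation (BSS), equivariant learning algorithms, iterative inversion, natural gradient, step-size normalization, stochastic stability.

## I. INTRODUCTION

Blind source separation (BSS) seeks to recover $N\ge2$ independent signals $s[n]$ from observations $x[n]=Hs[n]$, where $H$ is an unknown invertible matrix. An adaptive separating matrix produces the outputs $y[n]=W^{(n)}x[n]$. We denote the overall system by $G^{(n)}=W^{(n)}H$.

Cruces-Alvarez, Cichocki, and Castedo-Ribas [1] solve the estimating equation $E[f(y)g^T(y)]=I$, where $f$ and $g$ act component-wise, by iteratively inverting an estimate of $H$. The on-line version of their first algorithm, with step size $\eta>0$, is [1, eq. (36)]

$$W^{(n+1)}=(1+\eta)\left(I+\eta f(y)g^T(y)\right)^{-1}W^{(n)}.\tag{1}$$

After discarding terms of order $\eta^2$ they obtain [1, eq. (39)]

$$W^{(n+1)}=W^{(n)}-\eta\,\frac{f(y)g^T(y)-I}{1+\eta|g^T(y)f(y)|}\,W^{(n)}.\tag{2}$$

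We call (1) the *exact* algorithm and (2) the *normalized* algorithm. The denominator in (2) is the safeguard against large outputs proposed by Cardoso and Laheld [2], and the passage from (1) to (2) is offered in [1] as its justification. For $g(y)=y$, (2) is the normalized form of the natural gradient rule [3].

The known stability conditions [1], [2], [4], [5] describe the averaged dynamics near a separating solution. They do not cover large outputs, which is where the normalization acts. Boundedness has been proved for a modified algorithm [6], but to our knowledge it has not been examined for (1) or (2). This paper asks whether these two recursions keep the separating matrix bounded.

Under the hypotheses of Section II, the answer depends on which function is linear. If $f(y)=y$ and $g$ is a common nondecreasing function of polynomial growth, both algorithms are bounded in probability for every step size. If $g(y)=y$, there may be no safe step size, even when $f$ is the true score function and the local stability conditions hold. The discarded term also matters. For two sources without atoms and $f=\tanh$, the exact algorithm diverges for every $\eta$, whereas the normalized one returns infinitely often to a bounded set.

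Section II puts the two algorithms in a common form and lists the hypotheses. Section III states the results, Section IV discusses their practical meaning, and Section V relates them to earlier work. Section VI concludes. The theorems are proved in the appendices.

## II. THE ON-LINE ITERATIVE INVERSION ALGORITHMS

### A. Hypotheses and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The initial matrix $W^{(0)}$ is deterministic and invertible. Two hypotheses are in force throughout.

**(S)** The vectors $s[n]$ are real and i.i.d., with independent components and $E|s|<\infty$. The $i$th source is zero with probability $p_i\in[0,1)$. Otherwise it has a bounded density, which is bounded below by a positive constant near the origin.

**(F)** The components $f_i$ and $g_i$ are continuous, odd, and positive on $(0,\infty)$.

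Hypothesis (S) covers uniform, Laplacian, and Bernoulli–Gaussian sources. A sample is *silent* if $s[n]=0$, which has probability $p_0=\prod_ip_i$, and *active* otherwise. Conditioning on all but one nonzero component gives

$$P\left(|v^Ts|\le r\mid s\ne0\right)\le \frac{Cr}{\min_i|v_i|}.\tag{3}$$

If all $p_i$ vanish, the minimum can be replaced by the maximum.

A function has *order* $a>-1$ if it equals $c\,t^a(1+O(1/t))$ as $t\to+\infty$, with $c>0$. Thus $\tanh$ has order $0$ and $t^3$ has order $3$.

We say that an algorithm is *tight* if $\|W^{(n)}\|+\|(W^{(n)})^{-1}\|$ is bounded in probability. We say that it is *divergent* if, for every $W^{(0)}$,

1. $\|W^{(n)}\|+\|(W^{(n)})^{-1}\|\to\infty$ with probability one, and
2. $\liminf_n n^{-1}\log\|W^{(n)}\|>0$ with positive probability.

A divergent algorithm eventually abandons every separating matrix, and it has no stationary distribution on the invertible matrices.

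### B. A Common Form

Let $q=g^T(y)f(y)\ge0$. Both algorithms read $G^{(n+1)}=M(y[n])G^{(n)}$, where

$$M(y)=\gamma\,(I+\beta fg^T)^{-1}=\gamma\,(I-\beta\rho\,fg^T),\qquad \rho=\frac1{1+\beta q}.\tag{4}$$

The parameters are given below, together with the limit $\gamma_\infty$ of $\gamma$ as $q\to\infty$ and a rate $\chi$.

| Algorithm | $\beta$ | $\gamma$ | $\gamma_\infty$ | $\chi$ |
|---|---|---|---|---|
| Exact | $\eta$ | $1+\eta$ | $1+\eta$ | $\log(1+\eta)$ |
| Normalized | $\eta/(1+\eta)$ | $1+\eta/(1+\eta q)$ | $1$ | $p_0\log(1+\eta)$ |

In both cases $M(0)=(1+\eta)I$, $\det M=\gamma^N\rho>0$, and

$$1+\beta\rho\le\gamma\le1+\eta,\qquad 0\le\gamma-\gamma_\infty\le\eta\rho.\tag{5}$$

For a large output, $M$ acts as $\gamma_\infty$ times a projection along $f(y)$. The scalar factors inflate a large matrix at the mean rate $\chi$, and the projections must undo this growth. If $f(y)=y$, the projection annihilates the current output. For other choices of $f$ it can move the output to other channels with little or no loss.

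Note that $\chi>0$ always holds for the exact algorithm. For the normalized algorithm it holds exactly when $p_0>0$.

## III. BOUNDEDNESS ANALYSIS

### A. Linear First Function

*Theorem 1:* Assume that

1. $f(y)=y$;
2. all the $g_i$ equal one nondecreasing function $g$ of at most polynomial growth.

Put $K=(1+\eta)(N+1)$ and $K_0=(1+\eta)\sqrt N\max\{1,1/(\beta g(1))\}$. For both algorithms, every $\eta>0$, every input sequence, and $N\le k\le n$,

$$\|W^{(n)}\|\le\frac{K_0K^k}{\sigma_{\min}\left(\left[x[n-1],\dots,x[n-k]\right]\right)},\tag{6}$$

where $\sigma_{\min}$ is the $N$th singular value. Under (S), both algorithms are tight, and $\sup_nE\|W^{(n)}\|^r<\infty$ for some $r>0$. If all $p_i$ vanish, this holds for every $r>0$.

The proof is in Appendix I. The bound (6) does not involve the initial matrix.

### B. Natural Gradient with Two Sources

*Theorem 2:* Assume that $N=2$, $g(y)=y$, and $f_1=f_2$ has order $a>-1$. Define

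$$\lambda_a=\sup_{0<t<1}\frac{|t^a-t|}{1+t^{a+1}},\qquad \Lambda=\chi+(1-p_0)\log\lambda_a\in[-\infty,\infty].\tag{7}$$

1. If $\Lambda>0$, the algorithm is divergent.
2. If $\Lambda<0$ and $p_1=p_2=0$, then $\sup_nE\|W^{(n)}\|^r<\infty$ for every $r>0$.
3. If $a=0$, $f_1$ is nondecreasing, and $p_1=p_2=0$, the normalized algorithm (for which $\Lambda=0$) satisfies $\liminf_n\|W^{(n)}\|<\infty$ almost surely.

The proof is in Appendix III. Parts 2 and 3 make no claim about the inverse of $W^{(n)}$.

*Corollary 1:* In the setting of Theorem 2, the following statements hold.

1. If $a<0$, both algorithms are divergent for every $\eta>0$.
2. If $a=0$, the exact algorithm is divergent for every $\eta>0$. So is the normalized algorithm if $p_0>0$.
3. If $a>0$ and $p_1=p_2=0$, the normalized algorithm has bounded moments for every $\eta$. The exact algorithm has bounded moments for $\eta<1/\lambda_a-1$ and is divergent for $\eta>1/\lambda_a-1$. For the cubic function this threshold is $2\sqrt2-1$.

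*Proof:* From (7), $\lambda_a=\infty$ for $a<0$, $\lambda_0=1$, and $\lambda_a<1$ for $a>0$. For $a=3$, the substitution $z=1/t-t$ turns the quotient into $z/(z^2+2)$, whose maximum is $1/(2\sqrt2)$. ■

### C. Natural Gradient with Any Number of Sources

Different channels need different nonlinearities when, for instance, one sub-Gaussian source is mixed with super-Gaussian ones. The next theorem covers a cubic function on one channel and $\tanh$ on the rest.

*Theorem 3:* Assume that

1. $g(y)=y$ and each $f_i$ has an order $a_i>-1$;
2. $a_1>\max\{0,a_2,\dots,a_N\}$;
3. the algorithm is the exact one, or it is the normalized one and $p_0>0$.

Then the algorithm is divergent for every $N\ge2$ and every $\eta>0$.

For a common saturating function we obtain divergence of all moments.

*Theorem 4:* Assume that $N\ge2$, $g(y)=y$, and all the $f_i$ equal one Lipschitz function of order $0$. For every $\eta>0$, every $W^{(0)}$, and every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$,

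$$P\left(\|W^{(n)}\|\ge e^{(\chi-\varepsilon)n}\right)\ge e^{-C\log^2n}.\tag{8}$$

Hence $\liminf_n n^{-1}\log E\|W^{(n)}\|^r\ge r\chi$ for every $r>0$. In particular, all moments grow exponentially for the exact algorithm, and also for the normalized algorithm if $p_0>0$.

These theorems are proved in Appendices IV and V. We now show that divergence does not require a mismatch between the nonlinearities and the sources.

*Corollary 2:* Let $g(y)=y$, and let $f_i$ be minus the logarithmic derivative of the $i$th source density. Consider the following cases, with densities given up to constant factors.

1. $N=2$ and both densities are $\operatorname{sech}s$, so that $f_i=\tanh$.
2. $N\ge2$, the first density is $e^{-s^4/4}$, and the others are $\operatorname{sech}s$.
3. $N=2$ and both densities are $\exp(-(1+s^2)^{1/4})$.

In each case the separating solution satisfies the local stability conditions of [1], [4], yet the exact algorithm is divergent for every $\eta>0$. The same is true of the normalized algorithm in case 3, and in cases 1 and 2 once each source is given any sufficiently small positive atom at zero.

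*Proof:* With the scaling $E[f_is_i]=1$, the local conditions are [1, Corollary 1]

$$E[f_i's_i^2]+1>0,\qquad E[f_i']>0,\qquad E[f_i']E[f_j']E[s_i^2]E[s_j^2]>1\quad(i\ne j).$$

Integration by parts gives $E[f_is_i]=1$, $E[f_i']=E[f_i^2]$, and $E[f_i's_i^2]+1=\operatorname{Var}(f_is_i)>0$. The last condition then follows from the strict Cauchy–Schwarz inequality. After a small atom is added, the first condition and the implicit function theorem restore the scaling, and the strict inequalities persist. Divergence follows from Corollary 1 and Theorem 3. In case 3 the order is $-1/2$. ■

## IV. PRACTICAL CONSIDERATIONS

The matrices that multiply $W^{(n)}$ in (1) and (2) differ by

$$\frac{\eta^2\,(qI-fg^T)}{1+\eta q}.$$

This term is of second order for a fixed output, but of first order once $\eta q$ is large. By Corollary 1 and part 3 of Theorem 2, it decides the outcome for two sources without atoms and $f=\tanh$. In that case the approximation is better behaved than the algorithm from which it was derived.

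The divergence is not caused by outliers, since (S) allows bounded sources. It may, however, take very long to begin. The route used in our proofs starts with a long run of small samples, which is rare when $\eta$ is small and $p_0$ is not close to one. The theorems are therefore compatible with good performance over finite records. They exclude a steady state or, in Theorem 4, any moment bound uniform in time. We give no estimate of the time to failure.

Theorem 1 offers a remedy. The rule with $f(y)=y$ and $g(y)=y^3$ is tight for every step size, with or without silent samples. By [1, Corollary 2], it is also locally stable at separation for zero-mean sources of finite positive kurtosis. Tightness alone does not imply separation.

## V. RELATION WITH EXISTING RESULTS

### A. Stability of Separation Algorithms

The conditions in [1], [2], [4], and in the recent account [5], concern the mean dynamics. Macchi and Moreau [7] proved a weakened form of mean-square convergence for a Hérault–Jutten network with a small step size. Liu, Xin, and Qi [6] proved global boundedness for a method with auxiliary scaling equations. Douglas and Gupta [8] rescale the natural gradient iterates to avoid divergence in practice. Our theorems concern (1) and (2) without modification.

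### B. Silent Sources

It is known that $W$ grows while the sources are silent. This motivated the nonholonomic algorithm of Amari, Chen, and Cichocki [9]. The new point here is that the active samples can fail to undo the growth, however small the fraction of silent samples is.

### C. Methods

The bound (6) is analogous to the persistent excitation bounds for recursive least squares with forgetting [10]. The probability of divergence of the constant modulus algorithm was studied by Nascimento and Silva [11]. Deducing divergence of moments from a rare event is an idea used by Hutzenthaler, Jentzen, and Kloeden [12] for Euler's method. Both of these works concern unnormalized superlinear updates, whereas for $f=\tanh$ and $g(y)=y$ the matrices $M(y)$ are uniformly bounded. The steering and drift arguments below are standard tools for Markov chains [13].

## VI. CONCLUSION

Under (S) and (F), the on-line iterative inversion algorithms are tight for every step size when the first function is linear and the second is a common nondecreasing function of polynomial growth. Their natural gradient forms can diverge for every step size while satisfying the local stability conditions. For two sources without atoms and a common power-like nonlinearity, the sign of the exponent in (7) separates divergence from bounded moments.

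Two questions remain open for a common nonlinearity and $N\ge3$. One is whether the moment divergence of Theorem 4 can be strengthened to almost sure divergence. The other is whether the normalized algorithm is bounded when the sources have no atoms and $f$ is nondecreasing.

## APPENDIX I: BOUNDS FOR A LINEAR FIRST FUNCTION

In the appendices, $c$ and $C$ denote positive constants whose values may change from line to line.

Since $g$ is odd and nondecreasing, $|y_i||g(y_j)|\le\max_l y_lg(y_l)\le q$. Hence $\|yg^T\|\le Nq$ and $\|M(y)\|\le K$. Moreover, $M(y)y=\gamma\rho y$ and $|y|\le\sqrt N\max\{1,q/g(1)\}$, so $|M(y)y|\le K_0$. Applying this at time $n-j$, followed by $j-1$ further updates, gives

$$|W^{(n)}x[n-j]|\le K_0K^{j-1}.$$

If $X$ is the data matrix in (6), then $\|W^{(n)}\|\sigma_{\min}(X)\le\|W^{(n)}X\|\le K_0K^k$. This proves (6).

Extend the sources to negative times, and divide the samples before time $n$ into consecutive $N\times N$ blocks. For some $\delta>0$, each block of observations has $\sigma_{\min}\ge\delta$ with positive probability. Let $m_n$ be the index, counting backward, of the first such block. It has a geometric distribution. Use (6) if $Nm_n\le n$, and $\|M\|\le K$ otherwise. In both cases

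$$\|W^{(n)}\|\le Z_n:=CK^{Nm_n},$$

and $EZ_n^r<\infty$ for small $r>0$.

Suppose that all $p_i$ vanish. The smallest singular value of a square block is at least $N^{-1/2}$ times the least distance from one column to the span of the others. By (3), it is below $\varepsilon$ with probability at most $C\varepsilon$. For $k=mN$, the denominator of (6) is therefore below $\varepsilon$ with probability at most $(C\varepsilon)^m$. Taking $m>r$ bounds the $r$th moment.

It remains to bound $A^{(n)}=(W^{(n)})^{-1}$. By (4),

$$A^{(n+1)}=\gamma^{-1}\left(A^{(n)}+\beta x[n]g^T(y[n])\right).$$

Put $Y_n=Z_n|x[n]|\ge|y[n]|$. By (5), $\|A^{(n+1)}\|\le\alpha_n\|A^{(n)}\|+D_n$, where

$$\alpha_n=\left(1+\frac{\beta}{1+\beta NY_ng(Y_n)}\right)^{-1}<1,\qquad D_n=\beta\sqrt N\,|x[n]|\,g(Y_n).$$

The sequence $(\alpha_n,D_n)$ is stationary and ergodic, with $E\log\alpha_n<0$ and $E\log^+D_n<\infty$. Iterating,

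$$\|A^{(n)}\|\le\|A^{(0)}\|+\sum_{j\ge1}\alpha_{n-1}\cdots\alpha_{n-j+1}D_{n-j}.$$

As in [14], the series converges almost surely: the products decay exponentially by the ergodic theorem, and $\log^+D_{n-j}=o(j)$ by the Borel–Cantelli lemma. Its distribution does not depend on $n$, so the algorithm is tight. ■

## APPENDIX II: A CRITERION FOR DIVERGENCE

From now on $g(y)=y$, and each $f_i$ has an order greater than $-1$.

*Lemma 1:* Every matrix with positive determinant is a positive multiple of a finite product of matrices $M(y)$.

*Proof:* Let $\mathcal G$ be the semigroup of such multiples. For $y=re_i$ we have $M=\gamma(I-(1-\rho)e_ie_i^T)$, and $\rho$ takes every value in $(0,1]$ as $r$ varies. Hence $\mathcal G$ contains all positive diagonal matrices.

For $y=e_i\pm e_j$, the matrix $P_\pm=M/\gamma$ is the identity outside the $(i,j)$ plane. On that plane it equals

$$\begin{pmatrix}1-b_i&\mp b_i\\ \mp b_j&1-b_j\end{pmatrix},\qquad b_l=\beta\rho f_l(1)>0,\quad b_i+b_j=1-\rho .$$

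On the same plane $P_+^{-1}=DP_-D$, where $D=\rho^{-1/2}\operatorname{diag}(\omega,1/\omega)$ and $\omega=\sqrt{(1-b_j)/(1-b_i)}$. Thus $P_+^{-1}\in\mathcal G$.

It follows that $\mathcal G$ contains the one-parameter groups generated by $e_ie_i^T$ and by $P_+e_ie_i^TP_+^{-1}$. The latter matrix has exactly two nonzero off-diagonal entries, $(i,j)$ and $(j,i)$, and a commutator with $e_ie_i^T$ changes their relative sign. These matrices therefore generate the Lie algebra of all $N\times N$ matrices. Their one-parameter groups generate the corresponding connected group, which consists of all matrices with positive determinant. ■

Let $\mathcal E$ be the event $\liminf_n n^{-1}\log\|G^{(n)}\|>0$. We call an open set $\mathcal U$ of invertible matrices an *escape set* if it contains determinants of both signs, is preserved by multiplication by scalars greater than one, and $P(\mathcal E)\ge1/2$ from every initial point in $\mathcal U$.

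*Lemma 2:* If an escape set exists, the algorithm is divergent.

*Proof:* Given $G^{(0)}$, choose $G^*\in\mathcal U$ with a determinant of the same sign. Lemma 1 provides outputs $y_1,\dots,y_k$ that carry $G^{(0)}$ to a positive multiple of $G^*$. Precede them by $\ell$ zero samples. For large $\ell$ the final matrix lies in $\mathcal U$, and the required samples $s=G^{-1}y_j$ are arbitrarily small.

By (S) and continuity, $\mathcal U$ is reached with a probability that is bounded below on a neighborhood of $G^{(0)}$. Hence $\pi(G)=P(\mathcal E\mid G^{(0)}=G)$ has a positive lower bound on every compact set of invertible matrices.

The event $\mathcal E$ is shift invariant, so Lévy's zero–one law gives $\pi(G^{(n)})\to1_{\mathcal E}$ almost surely. Outside $\mathcal E$, each compact set is therefore visited only finitely often. On $\mathcal E$ this is immediate. ■

Let $z_1,z_2,\dots$ be the active samples, and let $\ell_k$ be the total number of silent samples before $z_k$. The $z_k$ are i.i.d. and independent of the $\ell_k$. The product of the factors $\gamma$ before the $k$th active step is at least

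$$\Gamma_k=\gamma_\infty^{k-1}(1+\eta)^{\ell_k},\qquad\text{and}\qquad \frac{\log\Gamma_k}{k}\to\frac{\chi}{1-p_0}\quad\text{a.s.}\tag{9}$$

The $k$th active step occurs at a time asymptotic to $k/(1-p_0)$, and silent steps increase the norm. It is therefore enough to prove exponential growth in $k$.

## APPENDIX III: THE CASE OF TWO SOURCES

For $y\ne0$, let $\hat y=y/|y|$, $y^\perp=(-y_2,y_1)^T$, and $\tau(y)=f^T(y)y^\perp/q$. From (4),

$$M\hat y=\gamma\left(\rho\,\hat y-(1-\rho)\tau\,\hat y^\perp\right),\qquad M\hat y^\perp=\gamma\,\hat y^\perp .\tag{10}$$

Let $\bar\tau$ be the function $\tau$ for $\bar f(t)=\operatorname{sign}(t)|t|^a$. It depends only on the direction of $y$ modulo $\pi/2$, and it is smooth off the axes. At $y=(1,t)^T$ it equals $(t^a-t)/(1+t^{a+1})$, so $\sup|\bar\tau|=\lambda_a$. For directions bounded away from the axes, $\tau=\bar\tau+O(1/|y|)$ and $\rho=O(|y|^{-1-a})$ as $|y|\to\infty$.

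### A. Proof of Part 1

Choose $0<\lambda<\lambda_a$ such that $2h:=\chi/(1-p_0)+\log\lambda>0$. Choose a closed arc $\mathcal A$ of directions, away from the axes, on which $|\bar\tau|>\lambda$. Write the columns of $G$ as $u$ and $\zeta u+\epsilon u^\perp$. Then

$$\epsilon=\frac{\det G}{|u|^2},\qquad y=(s_1+\zeta s_2)u+\epsilon s_2u^\perp .$$

Silent steps change neither $\zeta$, nor $\epsilon$, nor the direction of $u$.

Consider an active step at which the direction of $u$ lies in $\mathcal A$ modulo $\pi/2$. Let $\phi\ge0$ be the angle between the lines of $y$ and $u$, and put $\Delta=\phi+\rho+1/|y|$. If $\Delta$ is small enough, (5) and (10) give $\|M\|\le C$ and

$$u'=Mu=-\gamma_\infty\bar\tau(u)u^\perp+O(\Delta)|u| .$$

The new second column is $\zeta u'+\epsilon Mu^\perp$, and $\det M\le C\rho$. Consequently the direction of $u$ modulo $\pi/2$ changes by $O(\Delta)$, and

$$|u'|\ge\gamma_\infty\lambda|u|,\qquad|\epsilon'|\le C\rho|\epsilon|\le|\epsilon|/2,\qquad|\zeta'-\zeta|\le C|\epsilon| .\tag{11}$$

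Call the $k$th active step *irregular* if $|\zeta-1|\le1/2$ before it, and either $|s_1+\zeta s_2|<\delta/k^2$ or $|s|>k^2/\delta$. By (3) and Markov's inequality, this has probability at most $C\delta/k^2$. By (9), we can fix $\delta>0$ so that, with probability at least $1/2$ from any initial matrix, no step is irregular and $\Gamma_k\lambda^{k-1}\ge\delta e^{hk}$ for all $k$.

Let $\mathcal U$ consist of the invertible matrices with $|u|>L$, $|\epsilon|<1/L$, $|\zeta-1|<1/4$, and the direction of $u$ in the open middle half of $\mathcal A$. Start in $\mathcal U$ and work on the event just described. We claim that, for large $L$, before the $k$th active step the direction of $u$ lies in $\mathcal A$ modulo $\pi/2$, and

$$|u|\ge L\Gamma_k\lambda^{k-1},\qquad|\epsilon|\le2^{1-k}/L,\qquad|\zeta-1|\le1/2 .$$

If the claim holds at step $k$, then $|y|\ge L\delta^2e^{hk}/k^2$ and $\phi\le|\epsilon|k^4/\delta^2$. The value of $\Delta$ at that step is thus at most

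$$Ck^42^{-k}/L+C\left(k^2e^{-hk}/L\right)^{\min\{1,1+a\}}.$$

The sum of these bounds over $k$ tends to zero as $L\to\infty$. For large $L$, (11) therefore applies, and the accumulated changes of $\zeta$ and of the direction stay within their margins. The claim follows by induction. Thus $\mathcal U$ is an escape set, and Lemma 2 applies. ■

### B. Proof of Part 2

Here $\gamma_\infty\lambda_a=e^\Lambda<1$, which forces $a>0$. Then $|f(y)||y|\le C(1+q)$, so $M$ is bounded. As $|y|\to\infty$,

$$M(y)-\gamma_\infty\bar P(y)\to0,\qquad\bar P(y)=I-\frac{\bar f(y)y^T}{y^T\bar f(y)} .$$

The matrix $\bar P(y)$ is continuous for $y\ne0$, has rank one, and satisfies $|\bar P(y)y|\le\lambda_a|y|$.

Take initial matrices $G_j$ with $\|G_j\|\to\infty$ and $G_j/\|G_j\|\to\bar G^{(0)}$, and drive them all with the same samples. Define

$$\bar G^{(n+1)}=\gamma_\infty\bar P(\bar G^{(n)}s[n])\,\bar G^{(n)},$$

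with $0$ mapped to $0$. Since the sources have densities, $\bar G^{(n)}s[n]\ne0$ almost surely when $\bar G^{(n)}\ne0$. By induction and the boundedness of $M$, $G_j^{(k)}/\|G_j\|\to\bar G^{(k)}$ almost surely and boundedly, for each $k$.

After one step $\bar G$ has rank at most one, and its output spans its range. Hence $\|\bar G^{(k)}\|\le C(\gamma_\infty\lambda_a)^{k-1}$. Fix $k$ so that this is at most $1/2$. Compactness of the unit sphere and dominated convergence now give, for all $G^{(n)}$,

$$E\left[\|G^{(n+k)}\|^r\mid G^{(n)}\right]\le(3/4)^r\|G^{(n)}\|^r+C_r .$$

Iterating this inequality bounds the $r$th moment. ■

### C. Proof of Part 3

By monotonicity, the angle between $y$ and $f(y)$ is at most $\pi/4$, so $|\tau|\le1$ and $M$ is bounded. For the normalized algorithm, (10) gives

$$|M\hat y|^2\le\frac{(1+\eta)^2+\eta^2q^2}{(1+\eta q)^2}=1-\frac{\eta(2q-2-\eta)}{(1+\eta q)^2}.$$

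Since $q$ is comparable to $|y|$ for large outputs, there is $R_0\ge1$ such that $|M\hat y|\le1-c/(1+|y|)$ when $|y|>R_0$.

Put $\sigma=\|G\|$ and $d=|\det G|$, and denote the updated values by primes. The identity $G^Ty^\perp=(\det G)s^\perp$ and (10) give

$$\sigma'\le\sigma|M\hat y|+\gamma d\,|s|/|y|,\qquad d'\le Cd/(1+|y|).$$

By (3), $P(|y|\le r)\le Cr/\sigma$. The event $|y|\le R_0$, on which $\sigma'\le C\sigma$, therefore contributes $O(1)$ to $E\sigma'$. The same estimate and $E|s|<\infty$ show that $E[(1+|s|)/(1+|y|)]\to0$ uniformly as $\sigma\to\infty$. For $V=\sigma+d$ and large $\sigma$ we obtain

$$E[V'\mid G]-V\le C_1-\frac d2-c\,\sigma E\frac1{1+|y|}.$$

If $d\ge2C_1+2$, the right side is at most $-1$. Otherwise the second singular value $d/\sigma$ is at most one for large $\sigma$, so $|y|\le\sigma|v^Ts|+|s|$ for a unit vector $v$. The density of $s$ is bounded below on a disc around the origin, which gives $\sigma E[1/(1+|y|)]\ge c\log\sigma$.

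In both cases $E[V'\mid G]\le V-1$ once $\sigma$ exceeds a fixed $R$. Since $V\ge0$, the set $\{\|G\|\le R\}$ is reached almost surely from every state, and hence infinitely often. ■

## APPENDIX IV: ONE DOMINANT NONLINEARITY

We prove Theorem 3. The first channel will dominate $q$, so that the other rows receive almost no correction while the factors $\gamma$ inflate them.

Put $a=a_1$, $a'=\max\{0,a_2,\dots,a_N\}$, $\nu=a-a'>0$, and $m=a+a'+4$. Write $G=\Gamma\tilde G$, where the scalar $\Gamma$ starts at $L$ and absorbs the factors $\gamma$. Let $w^T$ be the first row of $\tilde G$, let $B$ contain its other rows, and set $S=B^TB$ and $\xi=w^Ts$. Let $f_B$ collect the components $2,\dots,N$ of $f(y)$. For $\xi\ne0$, (4) gives

$$w'=-\frac{Ss}{\xi}+\kappa\left(w+\frac{Ss}\xi\right),\qquad B'=B-(1-\kappa)\frac{f_B}{f_1}\left(w+\frac{Ss}\xi\right)^T,$$

where $\kappa=1-\beta\rho f_1y_1=\rho\,(1+\beta\sum_{j\ge2}f_jy_j)$.

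Suppose that $\|B\|\le C$, and that $|w|$, $|s|$, and $1/|\xi|$ are at most $R$, where $1\le R\le\Gamma$. Then $|f_1|\ge c(\Gamma/R)^a$, $|f_B|\le C(\Gamma R)^{a'}$, and $\kappa\le CR^{a+a'+2}\Gamma^{-\nu}$. Therefore

$$\|B'-B\|+|w'+Ss/\xi|\le CR^m\Gamma^{-\nu}.\tag{12}$$

Let $h=\chi/(2(1-p_0))>0$, and fix $\varepsilon>0$ with $(3m+7)\varepsilon<\nu h$. This also ensures $3\varepsilon<h$.

If all entries of $S$ lie in $[1/2,2]$, then $P(|z_2^TSz_1|\le r)\le C\sqrt r$. Indeed, by (3) all entries of $Sz_1$ exceed $\sqrt r$ in modulus except with probability $C\sqrt r$, and a second use of (3) gives the bound. Thus $\log|z_2^TSz_1|$ has a uniformly bounded second moment, and its mean $\psi(S)$ is continuous. Choose a ball $\mathcal S$ around $\mathbf 1\mathbf 1^T$ in which all entries lie in $[1/2,2]$ and $\psi$ varies by at most $\varepsilon$.

Let $\mathcal U$ consist of the invertible matrices $L\tilde G$ such that $L>L_0$, the entries of $w$ lie in $(1/2,2)$, and $S$ lies in the open ball concentric with $\mathcal S$ of half its radius. This set is open and nonempty. Changing the sign of a row of $B$ shows that it contains determinants of both signs.

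Start in $\mathcal U$. Let $w_k$ and $S_k$ be the values just before the $k$th active step, and let $\xi_k=w_k^Tz_k$. Put $\bar S_k=S_k$ if $S_k\in\mathcal S$, and $\bar S_k=\mathbf 1\mathbf 1^T$ otherwise. Define

$$X_k=\log|z_{k+1}^T\bar S_kz_k| .$$

The pair $(z_k,z_{k+1})$ is independent of the history that determines $\bar S_k$. Hence the variables $X_k-\psi(\bar S_k)$ with $k$ even are martingale differences of bounded variance, and so are those with $k$ odd.

We apply the Hájek–Rényi–Chow inequality [15]: a square-integrable martingale $Y_k$ with $Y_0=0$ satisfies

$$P(|Y_k|\ge b_k\text{ for some }k)\le\sum_k E(Y_k-Y_{k-1})^2/b_k^2$$

for any positive nondecreasing sequence $b_k$. Together with (3), (9), and Markov's inequality, it gives a constant $C_0$, independent of the initial point and of $L_0$, such that with probability at least $1/2$, for all $k$,

$$\Big|\sum_{j\le k}(-1)^jX_j\Big|\le C_0+2\varepsilon k,\quad|z_k|\le C_0e^{\varepsilon k},\quad\Gamma_k\ge\frac{e^{hk}}{C_0},\quad\big|\log|\xi_1|\big|\le C_0 .\tag{13}$$

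The first bound implies $e^{X_k}\ge ce^{-4\varepsilon k}$.

On this event we claim that, for a constant $C_1$ determined by $C_0$ and for large $L_0$,

$$S_k\in\mathcal S,\qquad\big|\log|\xi_k|\big|\le2C_0+1+2\varepsilon k,\qquad|w_k|\le C_1e^{3\varepsilon k}.\tag{14}$$

Suppose that (14) holds up to step $k$. Then (12) applies with $R=Ce^{3\varepsilon k}$, and its right side is at most

$$\Delta_k=CL^{-\nu}e^{(3m\varepsilon-\nu h)k}.$$

Our choice of $\varepsilon$ gives $\sum_k\Delta_ke^{7\varepsilon k}=O(L^{-\nu})$. The total change of $B$ is therefore small, so $S_{k+1}\in\mathcal S$. The relation $w_{k+1}=-S_kz_k/\xi_k+O(\Delta_k)$ gives the third bound in (14). Multiplying that relation by $\xi_kz_{k+1}^T$ yields

$$\log|\xi_{k+1}|+\log|\xi_k|=X_k+O(\Delta_ke^{7\varepsilon k}).$$

The alternating sum of these equations telescopes, and (13) then gives the second bound in (14). This closes the induction.

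Since $S_k\in\mathcal S$ for all $k$, the norm of $B$ is bounded below, and $\|G\|\ge c\Gamma_k\ge ce^{hk}$ after the $k$th active step. Thus $\mathcal U$ is an escape set, and Lemma 2 applies. ■

## APPENDIX V: GROWTH OF THE MOMENTS

We prove Theorem 4. Fix a large $n$, and put $t=n^{-2}$, $m=N-1$, $e=\mathbf 1-e_1$, and $u_0=e_1+te$. Constants do not depend on $n$. Call $G$ *aligned* if

$$G=\Gamma(u_0\mathbf 1^T+B),\qquad\Gamma\ge t^{-5},\qquad\|B\|\le t^5 .$$

### A. An Aligned Matrix Grows for $n$ Steps

Put $P=M/\gamma$, and propagate the decomposition by $\Gamma\leftarrow\gamma\Gamma$, $u\leftarrow Pu$, and $B\leftarrow PB$. Silent steps have $P=I$. By (3) and Markov's inequality, with probability $1-O(nt)$ every active sample among the next $n$ satisfies $|\mathbf 1^Ts|\ge t$ and $|s|\le1/t$. We work on this event.

Suppose that $\|B\|\le t^4$, $c\le|u|\le C$, and $\min_i|u_i|\ge t/4$. At an active step $y=\Gamma(\mathbf 1^Ts)(u+O(t^2))$, and every component of $y$ has modulus at least $ct^{-3}$. Since $f$ has order $0$,

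$$P=I-\frac{\operatorname{sign}(u)\,u^T}{\|u\|_1}+O(t^2).\tag{15}$$

Let $\pm u=(v,b)$, where $v\in[1/2,2]$ and $b\in[t/2,2t]^m$. Write $\bar b$ for the mean of the entries of $b$. Then $|u|^2/\|u\|_1=v-m\bar b+O(t^2)$, and one active step gives

$$\pm u'=\left(m\bar b,\ b-(v-m\bar b)\mathbf 1\right)+O(t^2).$$

This vector has signs $(+,-,\dots,-)$, and $|u'|^2/\|u'\|_1=v-(m+2)\bar b+O(t^2)$. The next active step gives

$$\mp u''=\left(v+O(t),\ 2\bar b\mathbf 1-b+O(t^2)\right).$$

The map $b\mapsto2\bar b\mathbf 1-b$ is a Euclidean isometry that fixes $t\mathbf 1$. As long as the stated conditions hold, after any even number of active steps not exceeding $n$ we therefore have

$$v=1+O(nt),\qquad b=t\mathbf 1+O(nt^2).\tag{16}$$

To control $B$, note from (15) that $P$ alternates, up to $O(t)$, between

$$P_1=I-(e_1+e)e_1^T\qquad\text{and}\qquad P_2=I+(e_1-e)e^T/m .$$

We have $P_1e_1=-e$, $P_1e=e$, and $P_2e_1=P_2e=e_1$. Both matrices fix every vector $d$ orthogonal to $e_1$ and $e$. They are thus nonexpansive for the norm that assigns $|\alpha|+|\alpha'|+|d|$ to $\alpha e_1+\alpha'e+d$. Hence

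$$\|B\|\le C(1+Ct)^nt^5=O(t^5).\tag{17}$$

Since $nt=1/n$, (16) and (17) preserve all the stated conditions for large $n$. By induction they hold for $n$ steps, and $\|G\|\ge c\Gamma$ throughout.

The factor $\Gamma$ never decreases. It is multiplied by $1+\eta$ at every step of the exact algorithm, and at every silent step of the normalized one. By the law of large numbers, a matrix that is aligned at a time $O(\log n)$ gives $\|W^{(n)}\|\ge e^{(\chi-\varepsilon)n}$ with probability tending to one.

### B. Probability of Alignment

Fix a matrix $T$ with positive determinant and first column $\mathbf 1$. Fix a matrix $G^*$ with first row $\mathbf 1^T$ and a determinant of the same sign as that of $G^{(0)}$. With $D(r)=\operatorname{diag}(1,r,\dots,r)$,

$$D(t)\,T\,D(t^6)\,G^*=u_0\mathbf 1^T+O(t^6).\tag{18}$$

By Lemma 1, $G^*(G^{(0)})^{-1}$ and $T$ are realized, up to positive scalars, by fixed finite sequences of outputs. Each diagonal factor in (18) is realized in the same sense by $m$ outputs along the coordinate axes, of size $O(t^{-6})$. A number of steps independent of $n$ therefore carries $G^{(0)}$ to a multiple of (18), with a multiplier bounded above and away from zero.

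Precede these steps by $\ell=O(\log n)$ zero samples, where $\ell$ is the least integer with $(1+\eta)^\ell\ge t^{-14}$. Along the remaining steps $\|G^{-1}\|=O(t^7)$, so all the required samples have size $O(t)$. The final matrix has $\Gamma\ge ct^{-14}$ and $\|B\|=O(t^6)$.

Now perturb each prescribed sample by at most $t^J$, where $J$ is a large constant. For small outputs $M(y)=(1+\eta)(I+O(|y|^2))$, so

$$G^{(\ell)}=(1+\eta)^\ell\left(G^{(0)}+O(\ell\,t^{2J-28})\right).$$

In each of the boundedly many remaining steps, the map $(G,s)\mapsto M(Gs)G$ has a Lipschitz constant bounded by a fixed power of $1/t$, because $f$ is Lipschitz. For $J$ large enough, the final matrix is therefore still aligned.

By (S), each sample lies within $t^J$ of its prescribed value with probability at least $ct^{NJ}$. There are $O(\log n)$ samples, so alignment has probability at least $e^{-C\log^2n}$. Combining this with part A proves (8). ■
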